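# Leave-One-Out Bounds for Hypothesis Transfer Learning with a Data-Dependent Source

Claude

*Autonomous unpublished manuscript*

## Abstract

The corrected Leave-One-Out (LOO) bound of Kuzborskij and Orabona for Hypothesis Transfer Learning fixes the source hypothesis and the regularization parameter $\lambda$ in advance, and it deteriorates as $\lambda$ decreases. We allow both to be chosen from the $m$ training examples. Assume that inputs, labels and sources are bounded, and that the truncation level $C$ is at least the sum of the last two bounds. With high probability, for all sources in a class $\mathcal F$ and all $\lambda\ge1/m$, the risk at truncation level $C$ exceeds the LOO error at level $2C$ by at most $\tilde{\mathcal O}\big(C\,\mathfrak R_m(\mathcal F)+C\sqrt{r/m}+C^2/m\big)$. Here $\mathfrak R_m$ is the Rademacher complexity and $r$ is the smallest source risk. Neither $\lambda$ nor the input dimension appears. When both levels equal $C$ we prove an entropy bound, which gives $\tilde{\mathcal O}\big(C\sqrt{\hat R\,d/m}+C^2d/m\big)$ for a $d$-dimensional class, where $\hat R$ is the LOO error itself. Both bounds are optimal in the worst case up to logarithms. The first is false with equal levels: for a Euclidean ball of sources, whose complexity is at most $m^{-1/2}$, the gap can be of order $m^{-3/7}$ or more.

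## 1. Description of the Problem

The Hypothesis Transfer Learning (HTL) algorithm of Kuzborskij & Orabona (2013) adds a truncated Regularized Least Squares (RLS) fit to a source hypothesis $f$. For $\lambda\ge 1/m$, Theorem 1 of their *Correction* bounds the mean squared difference between risk and LOO error at the rate $1/(m\lambda^{1.5})$. The *Correction* asks whether a deviation of order $\sqrt{R_\mu(f)/(m\lambda)}$ can be proved, where $R_\mu(f)$ is the risk of the source on the target domain.

That theorem fixes $f$ and $\lambda$ before the sample is drawn. Yet a main use of the LOO error in transfer learning is to choose them, for instance by weighting many sources (Tommasi et al., 2014). This calls for a uniform bound. Uniform convergence over all RLS weight vectors costs a term of order $1/\sqrt{m\lambda}$, which is useless at $\lambda=1/m$.

To our knowledge, later work does not supply such a bound. The HTL guarantees of Kuzborskij & Orabona (2017) and Aghbalou & Staerman (2023) also deteriorate as $\lambda$ decreases. So do those obtained from $L_q$ stability (Abou-Moustafa & Szepesvári, 2019) or from the optimal uniform stability inequality (Nguyen-Cung & Nguyen, 2026). For a fixed penalty, Zou et al. (2026) and Pintelas (2027) obtain mean squared error $\tilde{\mathcal O}(1/m)$ in high dimensions, under regularity or linear model assumptions. Patil et al. (2021) and Stark & Dörnemann (2026) obtain uniformity in $\lambda$ under random matrix models of the inputs.

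Our approach is to show that, after smoothing the truncation, the LOO deviation has sub-Gaussian increments in the source, up to logarithms. The obstacle is that a single example with a large residual can move every prediction. We therefore cut each increment into pieces on which all contributing residuals are bounded at a common scale. Each piece is handled by the exchangeable-pair argument of Chatterjee (2007), and chaining completes the proof.

We begin with two deterministic facts. Fix $x_1,\dots,x_n$ of norm at most $1$, and $\alpha\ge1$. For $I\subseteq[n]$ and labels $v\in\mathbb R^n$, put
$$A_I=\alpha\,\mathrm{Id}+\sum_{i\in I}x_ix_i^\top,\qquad w_I=A_I^{-1}\sum_{i\in I}v_ix_i,$$
$$M_{ij}=x_i^\top A_I^{-1}x_j,\qquad e_j=v_j-x_j^\top w_{I\setminus\{j\}} .$$
Thus $e_j$ is a LOO residual if $j\in I$, and a test residual otherwise. Note that $|M_{ij}|\le1$. A superscript $i$ means that the membership of $i$ in $I$ is reversed, so $e_i^i=e_i$. Residuals are linear in $v$, and for labels in $\mathbb R^2$ we define them coordinatewise.

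**Lemma 1.** *There are $a_j\in[1,2]$ and $b_i\in[-1,1]$ such that, for scalar or vector labels and all $j\ne i$,*
$$|e_j^i-e_j-a_jM_{ij}b_ie_i|\le4M_{ij}^2|e_j^i|,$$
$$|e_j^i-e_j|\le2|M_{ij}||e_i|+4M_{ij}^2\min(|e_j|,|e_j^i|).$$

*Proof.* Let $\rho_j=v_j-x_j^\top w_I$. Let $\sigma_i=1$ for $i\in I$ and $\sigma_i=-1$ otherwise. Define
$$a_j=(1-\mathbf 1_{j\in I}M_{jj})^{-1},\qquad c_i=\sigma_i/(1-\sigma_iM_{ii}),\qquad b_i=c_i/a_i .$$
For $j\in I$ we have $M_{jj}\le1/2$. Hence $a_j\in[1,2]$ and $|c_i|\le a_i$. The Sherman–Morrison formula gives
$$e_j=a_j\rho_j,\qquad\rho_j^i=\rho_j+M_{ij}c_i\rho_i,\qquad M_{jj}^i=M_{jj}+c_iM_{ij}^2 .$$
Therefore $|1/a_j^i-1/a_j|\le2M_{ij}^2$ and $e_j^i/a_j^i=e_j/a_j+M_{ij}b_ie_i$. Multiplying the last identity by $a_j$ proves the first claim, and the second with $|e_j^i|$ in place of the minimum. Multiplying it by $a_j^i$ proves the second with $|e_j|$. □

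**Lemma 2.** *For every $I$, we have $|e_j|\le2\|v\|$ and $\sum_{j\in I}e_j^2\le4\sum_{j\in I}v_j^2$. Suppose further that $P\subseteq I$, $\Lambda\ge1$ and*
$$\sum_{j\in J}x_jx_j^\top\preceq\Lambda A_P.\tag{1}$$
*Then the off-diagonal part of $(M_{ij})_{i,j\in J}$ has operator norm at most $\Lambda$, and*
$$\sum_{j\in J}M_{ij}^2\le\Lambda\quad(i\in J),\qquad\sum_{j\in J}e_j^2\le16\Lambda\|v\|^2 .$$

*Proof.* The matrix $(M_{ij})_{i,j\in I}$ has eigenvalues in $[0,1]$. Hence $\sum_{j\in I}\rho_j^2\le\sum_{j\in I}v_j^2$ and $\|w_I\|^2\le w_I^\top A_Iw_I\le\|v\|^2$ for every $I$. This gives the first two claims.

Under (1), the matrix $(M_{ij})_{i,j\in J}$ has eigenvalues in $[0,\Lambda]$ and diagonal entries in $[0,1]$, which gives the next two. Finally, $\sum_{j\in J}(x_j^\top w_I)^2\le\Lambda\|v\|^2$ and $|e_j|\le2|\rho_j|$. □

## 2. Uniform HTL Guarantees through Chaining

The sample $S$ consists of $m\ge2$ independent examples from $\mu$. Inputs lie in the unit ball of a separable Hilbert space, and $|y|\le B$. Write $R_\mu(f)=\mathbb E(y-f(x))^2$, and let $T_C$ be the projection onto $[-C,C]$.

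**Algorithm 1** (Kuzborskij & Orabona, 2013). *Given $f$ and $\lambda$, compute $w_{[m]}$ with $\alpha=m\lambda$ and labels $v_i=y_i-f(x_i)$. Output $x\mapsto f(x)+T_C(x^\top w_{[m]})$.*

Let $R_C(f,\lambda)$ be the risk of the output and $\hat R_C(f,\lambda)$ its LOO error. As in the *Correction*, deleted fits use the same $\alpha$. Both quantities are nondecreasing in $C$ for $C\ge B+\|f\|_\infty$.

Let $\mathcal F$ be a class of sources, pointwise separable so that suprema are measurable. With independent uniform signs $\sigma_i$, its Rademacher complexity is
$$\mathfrak R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(x_i).$$
This is zero for a single source. Let $\mathcal N(\epsilon)$ be the supremum, over all choices of $2m$ inputs, of the smallest size of an $\epsilon$-net inside $\mathcal F$ for the root mean square distance on those inputs.

Throughout, $K$ denotes absolute constants, $a\lesssim b$ means $a\le Kb$, and $\tilde{\mathcal O}$ hides powers of $\log(2m/\delta)$.

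**Theorem 1.** *Let $B+\sup_{f\in\mathcal F}\|f\|_\infty\le C<\infty$ and $\delta\in(0,1)$. Put $r=\inf_{f\in\mathcal F}R_\mu(f)$ and $L=\log(2m/\delta)$. With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$ and all $\lambda\ge1/m$.*

*(a) Both $R_C(f,\lambda)-\hat R_{2C}(f,\lambda)$ and $\hat R_C(f,\lambda)-R_{2C}(f,\lambda)$ are at most*
$$\Delta:=KL^{9/2}\left(C\,\mathfrak R_m(\mathcal F)+C\sqrt{\frac rm}+\frac{C^2L}m\right).$$

*(b) At equal truncation levels,*
$$\Big|\sqrt{R_C(f,\lambda)}-\sqrt{\hat R_C(f,\lambda)}\Big|\le KL^3\inf_{\epsilon>0}\left(\epsilon+C\sqrt{\frac{1+\log\mathcal N(\epsilon)}m}\right).$$

The gap between the levels in (a) plays the role of the margin in classification bounds. It cannot be removed.

**Theorem 2.** *Let $\mathcal F=\{x\mapsto\beta^\top x:\|\beta\|\le1\}$, $B=1$ and $C=2$, so that $\mathfrak R_m(\mathcal F)\le m^{-1/2}$. There are $c>0$, sample sizes $m\to\infty$ and distributions $\mu_m$, in growing dimension, such that with probability tending to one*
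$$\sup_{f\in\mathcal F}\big[R_C(f,1/m)-\hat R_C(f,1/m)\big]\ge c\,m^{-3/7}.$$

### 2.1. Implications of the Uniform Result

**Choosing the source by LOO.** Let $(\hat f,\hat\lambda)$ minimize $\hat R_{2C}$ over $\mathcal F\times[1/m,\infty)$. Apply (a) at $C$ and at $2C$, and use $R_{4C}\le R_\infty$. With probability at least $1-2\delta$,
$$R_C(\hat f,\hat\lambda)\le\inf_{f\in\mathcal F,\ \lambda\ge1/m}R_\infty(f,\lambda)+5\Delta .$$
The selected predictor thus competes, with leading constant one, with the best untruncated fit on the same sample. For convex combinations of $k\ge2$ sources, $\Delta=\tilde{\mathcal O}(C^2\sqrt{\log k/m})$.

**Good transfer still accelerates convergence.** If $\mathcal F$ lies in a linear space of dimension $d\ge1$, then $\log\mathcal N(C/\sqrt m)\lesssim d\log m$. Part (b) gives, uniformly in $f$ and $\lambda\ge1/m$,
$$|R_C-\hat R_C|=\tilde{\mathcal O}\left(C\sqrt{\frac{\hat R_C\,d}m}+\frac{C^2d}m\right).$$
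By Lemma 2, $\hat R_C$ is at most four times the empirical risk of the source. It is much smaller when RLS repairs a poor source. For fixed $f$ and $\lambda$, Lemma 6 below also gives a second moment bound without logarithms. With Chebyshev's inequality, that lemma answers the question in the *Correction* for $1/m\le\lambda\le1$.

**Optimality.** Take $y=0$, $C=1$ and $d\le m/2$ inputs of mass $1/m$ each. Let $\mathcal F$ consist of the indicators of subsets of these inputs. Then $r=0$, $\mathfrak R_m(\mathcal F)\le d/m$ and $\log\mathcal N(\epsilon)\le d$. The indicator of the unseen inputs has zero LOO error at every level. Its risk is at most $d/m$, with expectation at least $d/(4m)$. So (a) and (b) are attained with constant probability, up to logarithms. The term $\sqrt{r/m}$ is needed already when $x=0$, $f=0$ and $y$ is Bernoulli with mean $r\in[1/m,1/2]$.

### 2.2. Proof of Theorem 1

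By rescaling we take $C=1$. Put $n=2m$. In Lemmas 3–5 we fix the inputs, $\alpha\ge1$, and disjoint sets $P,J\subseteq[n]$ satisfying (1). The only randomness is a vector of independent uniform signs $(\sigma_j)_{j\in J}$, and the training set is
$$I=P\cup\{j\in J:\sigma_j=1\}.$$
In these lemmas, sums run over $J$ and $p\ge1$ is arbitrary.

The first lemma treats compactly supported functions of the residuals. It places no restriction on the size of the labels, so it applies at every scale.

**Lemma 3.** *Let the labels be fixed elements of $\mathbb R$ or $\mathbb R^2$, and let $\eta\in(0,1]$. Let $\chi_j,\kappa_j$ be twice continuously differentiable functions that vanish outside the ball of radius $11$ and satisfy*
$$0\le\kappa_j\le1,\quad\|\nabla^2\kappa_j\|\lesssim1,\quad|\chi_j|\lesssim\eta\kappa_j,\quad|\nabla\chi_j|^2\lesssim\kappa_j,\quad\|\nabla^2\chi_j\|\lesssim1/\eta .$$
*Put $F=\sum_j\sigma_j\chi_j(e_j)$ and $Z=\sum_j\kappa_j(e_j)$. With probability at least $1-Ke^{-p}\log n$, we have $|F|\lesssim\sqrt{\Lambda Zp}$.*

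*Proof.* Write $u_i=\chi_i(e_i)$, which does not depend on $\sigma_i$. We first show that, with $\Gamma=K\Lambda\ge1$ and for every choice of signs,
$$\sum_i|u_i||F^i-F|\le\Gamma Z,\qquad\sum_i|u_i||Z^i-Z|\le\Gamma Z.\tag{2}$$

Let $(h_j)$ be either $(\sigma_j\chi_j)$ or $(\kappa_j)$. A nonnegative function with bounded Hessian satisfies $|\nabla\kappa_j|^2\lesssim\kappa_j$, so $|\nabla h_j|^2\lesssim\kappa_j$ in both cases. If $u_i\ne0$, then $|e_i|\le11$, and for $j\ne i$ we have
$$h_j(e_j^i)-h_j(e_j)=a_jM_{ij}b_i\langle e_i,\nabla h_j(e_j)\rangle+\mathcal O(M_{ij}^2/\eta).\tag{3}$$
Indeed, if $|e_j|$ and $|e_j^i|$ both exceed $11$, the left side and the gradient vanish. Otherwise Lemma 1 shows that both residuals are $\mathcal O(1)$ and that $|e_j^i-e_j|\lesssim|M_{ij}|$. Then (3) follows from Taylor's formula and the first claim of Lemma 1.

Sum (3) over $j\ne i$, take absolute values, multiply by $|u_i|$ and sum over $i$. By Cauchy–Schwarz and Lemma 2, the linear terms contribute at most
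$$K\Lambda\Big(\sum_iu_i^2\Big)^{1/2}\Big(\sum_j|\nabla h_j(e_j)|^2\Big)^{1/2}\lesssim\Lambda Z .$$
The remainders contribute at most $K\sum_i|u_i|\Lambda/\eta\lesssim\Lambda Z$. The only other term of $F^i-F$ is $-2\sigma_iu_i$, which contributes $2\sum_iu_i^2\lesssim Z$. This proves (2).

For $0\le\theta\le1/\Gamma$, let $G=\theta F-\Gamma\theta^2Z$. Use invariance under flipping $\sigma_i$, the inequality $|e^a-e^b|\le|a-b|(e^a+e^b)/2$, and (2). This gives
$$\mathbb E[Fe^G]=\frac12\sum_i\mathbb E\big[\sigma_iu_i(e^G-e^{G^i})\big]\le\frac12\mathbb E\Big[e^G\sum_i|u_i||G-G^i|\Big]\le\Gamma\theta\,\mathbb E[Ze^G].$$
Hence $\frac{d}{d\theta}\mathbb Ee^G=\mathbb E[(F-2\Gamma\theta Z)e^G]\le0$, and so $\mathbb Ee^G\le1$. The same holds with $-F$ in place of $F$.

By Markov's inequality, with the stated probability, $|F|\le\Gamma\theta Z+p/\theta$ for all $\theta=2^{-k}/\Gamma$ with $0\le k\le\lceil\log_2n\rceil$. If $Z\ge\Gamma p$, then, since $Z\le n$, one of these values is within a factor of two of $\sqrt{p/(\Gamma Z)}$, and the claim follows. If $Z<\Gamma p$, then $|F|\lesssim Z\le\sqrt{\Gamma Zp}$. □

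We now fix some cutoffs.

- Let $\pi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$.
- Let $\pi_0(u)=\pi(u)-\pi(2u)$. It is supported on $1/2\le|u|\le2$.
- Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1/4,3]$ and zero outside $[1/8,4]$.

Let $s_0$ be the largest power of two not exceeding $1/n$. With $s$ running over powers of two,
$$1=\pi(u/s_0)+\sum_{s>s_0}\pi_0(u/s).\tag{4}$$
For labels in $[-2,2]^n$, all residuals are $\mathcal O(\sqrt n)$ by Lemma 2. Only $\mathcal O(\log n)$ scales are therefore needed.

Next fix a smooth odd function $\tau$ with $0\le\tau'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. For $|v|\le1$ define $\Psi(v,e)=(v-\tau(v-e))^2$. Since $\tau(t)$ lies between $T_1(t)$ and $T_2(t)$,
$$(v-T_1(v-e))^2\le\Psi(v,e)\le(v-T_2(v-e))^2\le e^2.\tag{5}$$

The next lemma is the increment bound needed for chaining.

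**Lemma 4.** *Let $v,v'\in[-1,1]^n$ have residuals $e,e'$. With probability at least $1-Ke^{-p}\log^3n$,*
$$\Big|\sum_j\sigma_j\big(\Psi(v_j',e_j')-\Psi(v_j,e_j)\big)\Big|\lesssim\Lambda\,\|v-v'\|\sqrt p\,\log^2n+1 .$$

*Proof.* Call a smooth function *tame* if it and its first three derivatives are $\mathcal O(1)$, and its derivative vanishes outside $[-3,3]$. Both $\Psi(v,\cdot)$ and $\partial_v\Psi(v,\cdot)$ are tame, uniformly in $|v|\le1$. On the range of the residuals, a tame $g$ is a sum of $\mathcal O(\log n)$ terms,
$$g(e)=\sum_{q=1,2,4,\dots}g_q(e/q),\qquad g_1=g\pi,\qquad g_q(u)=g(qu)\pi_0(u)\ \ (q\ge2).\tag{6}$$
Each $g_q$ is supported in $[-2,2]$, and it and its first two derivatives are $\mathcal O(1)$. For $q\ge8$ this holds because $g(qu)$ is locally constant on the support of $\pi_0$.

Put $\epsilon=\|v-v'\|$ and $d_j=e_j'-e_j$. Then $d_j$ is the residual for the labels $v'-v$, so $\sum_jd_j^2\le16\Lambda\epsilon^2$. Split the $j$th increment as
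$$\big[\Psi(v_j',e_j)-\Psi(v_j,e_j)\big]+\big[\Psi(v_j',e_j+d_j)-\Psi(v_j',e_j)\big].$$
Every use of Lemma 3 in this proof has $\eta=1$.

*First bracket.* It equals $(v_j'-v_j)g_j(e_j)$ for a tame $g_j$ that does not depend on the signs. Indices with $|v_j'-v_j|\le s_0$ contribute $\mathcal O(1)$ in total. Group the others according to $s/2<|v_j'-v_j|\le s$. Each group has at most $4\epsilon^2/s^2$ members.

For a group and a scale $q$ in (6), apply Lemma 3 to the labels $v/q$. Take $\chi_j=s^{-1}(v_j'-v_j)g_{j,q}$ and $\kappa_j=\pi(\cdot/2)$ on the group, and zero elsewhere. Then $Z\le4\epsilon^2/s^2$, so this piece contributes at most $Ks\sqrt{\Lambda Zp}\lesssim\epsilon\sqrt{\Lambda p}$.

*Second bracket.* Now write $g_j=\Psi(v_j',\cdot)$, and multiply the bracket by (4) with $u=d_j$. The first term of (4) contributes $\mathcal O(1)$ in total.

For $s\le1$, the piece at scale $s$ equals $s\,\chi_j(e_j,d_j/s)$, where
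$$\chi_j(e,u)=u\,\pi_0(u)\int_0^1g_j'(e+tsu)\,dt .$$
For $s>1$, expand $g_j(e_j')$ and $g_j(e_j)$ separately by (6). This gives the pieces
$$g_{j,q}(e_j'/q)\,\pi_0(d_j/s)\qquad\text{and}\qquad-g_{j,q}(e_j/q)\,\pi_0(d_j/s).$$

In every case the piece is a factor at most $s$ times a function $\chi_j$ of the residual for fixed labels in $\mathbb R^2$. These labels are $(v/q,(v'-v)/s)$ or $(v'/q,(v'-v)/s)$, with $q=1$ when $s\le1$. The function $\chi_j$ is supported in $\{|e|\le5,\ 1/2\le|u|\le2\}$, and it and its first two derivatives are $\mathcal O(1)$.

Apply Lemma 3 with $\kappa_j(e,u)=\pi(e/5)\kappa(|u|)$. Then
$$Z\le\#\{j:|d_j|\ge s/8\}\lesssim\Lambda\epsilon^2/s^2,$$
so the piece contributes at most $K\Lambda\epsilon\sqrt p$.

There are $\mathcal O(\log^2n)$ pieces in all, and a union bound finishes the proof. □

For a single label vector we can keep the hard truncation.

**Lemma 5.** *Let $v\in[-1,1]^n$ and $\ell_j=(v_j-T_1(v_j-e_j))^2$. With probability at least $1-Ke^{-p}\log^3n$,*
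$$\Big|\sum_j\sigma_j\ell_j\Big|\lesssim\Big(\Lambda p\sum_j\ell_j\Big)^{1/2}\log^2n+\log n .$$

*Proof.* We have $\ell_j=\min((e_j)_+,1+v_j)^2+\min((e_j)_-,1-v_j)^2$. By the symmetry $v\mapsto-v$, it suffices to treat $\phi_j(e)=\min(e_+,c_j)^2$ with fixed $c_j\in(0,2]$. Indices with $c_j=0$ contribute nothing.

Multiply $\phi_j(e)$ by (4) with $u=e$. The first term contributes $\mathcal O(1)$ in total. The piece at scale $s$ equals $\bar s^2\omega_jH_j(e/s)$, where
$$\bar s=\min(s,2),\qquad\omega_j=\frac{\min(s,c_j)^2}{\bar s^2}\le1,\qquad H_j(u)=\pi_0(u)\frac{\min(su_+,c_j)^2}{\min(s,c_j)^2}.$$
The function $H_j$ is supported in $[1/2,2]$. It is $\mathcal O(1)$-Lipschitz, because on that interval $\min(su,c_j)/\min(s,c_j)$ is at most $2$ and is $2$-Lipschitz.

Let $H_{j,\eta}$ be the convolution of $H_j$ with a fixed smooth probability density, rescaled to have support $[-\eta,\eta]$. Then $|H_{j,\eta}-H_j|\lesssim\eta$, $|H_{j,\eta}'|\lesssim1$ and $|H_{j,\eta}''|\lesssim1/\eta$. With $\eta$ running over powers of two,
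$$H_j=H_{j,1/4}+\sum_{s_0\le\eta\le1/8}(H_{j,\eta}-H_{j,2\eta})+\mathcal O(1/n).$$
Each smooth term is supported in $[1/4,3]$. After multiplication by $\omega_j$, it satisfies the hypotheses of Lemma 3 with its own $\eta$, labels $v/s$ and $\kappa_j=\omega_j\kappa$. Moreover,
$$\bar s^2\kappa_j(e/s)\le\min(s,c_j)^2\mathbf 1_{e\ge s/8}\le64\,\phi_j(e).$$
So each of the $\mathcal O(\log^2n)$ pairs $(s,\eta)$ contributes at most $K\bar s^2\sqrt{\Lambda Zp}\lesssim(\Lambda p\sum_j\ell_j)^{1/2}$. The $\mathcal O(1/n)$ errors add up to $\mathcal O(\log n)$. □

We use three standard facts. For bounded $V\subset\mathbb R^n$, write $\mathcal R(V)=\mathbb E_\sigma\sup_{v\in V}\langle\sigma,v\rangle$.

* **(F1)** Consider a finite sum of independent positive semidefinite matrices of dimension at most $n$, each of norm at most $b$, with mean $a\,\mathrm{Id}$. The sum dominates $(a/2)\,\mathrm{Id}$ with probability at least $1-ne^{-a/(8b)}$ (Tropp, 2012, Theorem 1.1).
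* **(F2)** We have $\operatorname{diam}V\lesssim\mathcal R(V)$, and every $\epsilon$-separated $V'\subseteq V$ satisfies $\epsilon\sqrt{\log|V'|}\lesssim\sqrt{\log n}\,\mathcal R(V)$. These follow from Khintchine's inequality, Sudakov's minoration, and the comparison of Gaussian and Rademacher averages (Ledoux & Talagrand, 1991).
* **(F3)** A self-bounding function of independent variables is at most twice its mean plus $Kp$, with probability at least $1-e^{-p}$. This applies to sums of independent $[0,1]$-valued variables, and to unnormalized conditional Rademacher averages of $[-1,1]$-valued functions (Boucheron et al., 2013, Section 3.3 and Theorem 6.12).

*Proof of Theorem 1.* **Step 1: a random split.** Draw $n=2m$ independent examples. Give each an independent uniform sign $\sigma_i$ and an independent uniform colour in $\{1,2\}$, and let $I=\{i:\sigma_i=1\}$.

The event $|I|=m$ has probability at least $1/(n+1)$. Conditionally on it, the examples inside and outside $I$ form independent samples $S$ and $S'$ of size $m$. Steps 1–3 discard events of total unconditional probability at most $\delta/(2(n+1))$. This is arranged by taking the constants in front of $L$ large enough.

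Fix a colour, let $J$ be its set of indices, and put $P=I\setminus J$. Each index belongs to $P$ independently with probability $1/4$. Let $\Lambda=KL\ge8$ and $\Sigma=\sum_{i\le n}x_ix_i^\top$. Given the examples, apply (F1), on the span of the inputs, to
$$(\Sigma+\Lambda\,\mathrm{Id})^{-1/2}\Big(\sum_{i\in P}x_ix_i^\top+\tfrac\Lambda4\mathrm{Id}\Big)(\Sigma+\Lambda\,\mathrm{Id})^{-1/2}.$$
Here $a=1/4$, and $b=1/\Lambda$ once the deterministic term is split into small summands. Except with probability $ne^{-\Lambda/32}$, we get
$$\Sigma\preceq8\sum_{i\in P}x_ix_i^\top+\Lambda\,\mathrm{Id}.$$
This implies (1) for every $\alpha\ge1$. The event does not involve the signs on $J$, so Lemmas 4 and 5 apply conditionally on everything else. We apply them to each colour and add the results.

It suffices to treat the grid $1/\alpha\in\{1/n^2,2/n^2,\dots,1\}$. Indeed, for labels in $[-1,1]^n$, the resolvent identity gives $\|w(\alpha)-w(\alpha')\|\le n|1/\alpha-1/\alpha'|$. Rounding to the grid moves each prediction by at most $1/n$.

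**Step 2: chaining.** Let $V=\{(y_i-f(x_i))_{i\le n}:f\in\mathcal F\}$. Let $v^*\in V$ correspond to a fixed source of risk at most $r+1/m$. Since $\mathbb E\mathcal R(V)\le2m\,\mathfrak R_m(\mathcal F)$, (F3) gives
$$\mathcal R(V)+\|v^*\|\lesssim D:=m\,\mathfrak R_m(\mathcal F)+\sqrt{mr}+L .$$

Put $\epsilon_k=2^{1-k}\sqrt n$ and $V_0=\{v^*\}$. For $k\ge1$, let $V_k$ be a maximal $\epsilon_k$-separated subset of $V$, and stop when $\epsilon_k\le1/n$. Link each point of $V_k$ to a nearest point of $V_{k-1}$. Link $v^*$ to the zero vector, whose losses all vanish.

Apply Lemma 4 to every link and every grid value, with $p_k=\log|V_k|+KL$ at level $k$. A link at level $k\ge1$ has length at most $\min(2\epsilon_k,\operatorname{diam}V)$. By (F2), its length times $\sqrt{p_k}$ is at most $K\sqrt L\,\mathcal R(V)$. The link to zero has length $\|v^*\|$. By Lemma 2 and the Lipschitz property of $\Psi$, passing from $v$ to the finest net changes the sum of losses by $\mathcal O(\sqrt\Lambda)$.

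Summing over the $\mathcal O(\log n)$ levels gives, for all $v\in V$ and $\alpha\ge1$,
$$\Big|\sum_{i\le n}\sigma_i\Psi(v_i,e_i)\Big|\lesssim L^{9/2}D,\qquad\sum_{i\le n}\Psi(v_i,e_i)\lesssim LD^2.\tag{7}$$
The second bound follows from (5), Lemma 2 and $\|v\|\le\|v^*\|+\operatorname{diam}V$.

**Step 3: equal levels.** Fix an $\epsilon$ attaining the infimum in (b) within a factor of two. Take a net of $V$ with Euclidean radius $\epsilon\sqrt n$ and size at most $\mathcal N(\epsilon)$. Let $Q_\pm$ be the sum of the losses $\ell_i$ over $\{i:\sigma_i=\pm1\}$.

Lemma 5 with $p=\log\mathcal N(\epsilon)+KL$ gives, on the net and the grid,
$$\big|\sqrt{Q_+}-\sqrt{Q_-}\big|\lesssim\sqrt{\Lambda p}\,\log^2n .$$
To see this, divide its conclusion by $\sqrt{Q_+}+\sqrt{Q_-}$ when $Q_++Q_-\ge1$. Otherwise the claim is trivial.

The numbers $\sqrt{Q_\pm}$ are norms of subvectors of $(v_i-T_1(v_i-e_i))_i$. By Lemma 2 they are $K\sqrt\Lambda$-Lipschitz in $v$. Thus, for all $v\in V$ and $\alpha\ge1$,
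$$\big|\sqrt{Q_+}-\sqrt{Q_-}\big|\lesssim L^3\Big(\epsilon\sqrt m+\sqrt{1+\log\mathcal N(\epsilon)}\Big).\tag{8}$$

**Step 4: removing the second sample.** Condition on $|I|=m$. Then (7) and (8) fail with probability at most $\delta/2$. Losses with $\sigma_i=1$ are the LOO losses on $S$. Losses with $\sigma_i=-1$ are the losses on $S'$ of the predictor trained on all of $S$.

Consider any pair $(f,\lambda)$ selected from $S$, and either of the two losses. Let $R$, $\hat R$ and $R'$ be the risk, the LOO error and the average loss on $S'$. Losses lie in $[0,9]$. By Chebyshev's inequality, given $S$, we have $|R-R'|\le\sqrt{18R/m}$ with probability at least $1/2$. In that case
$$\big|\sqrt R-\sqrt{R'}\big|\lesssim m^{-1/2},\qquad|R-R'|\lesssim\sqrt{R'/m}+1/m.\tag{9}$$
For the hard loss, (8) and (9) imply (b) for the selected pair. For the loss $\Psi$, (7) and (9) imply
$$|R-\hat R|\le KL^{9/2}D/m.\tag{10}$$

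Whenever (b) or (10) fails for some pair, select such a pair. Given $S$, one of (7) and (8) then fails with probability at least $1/2$. Hence (b) and (10) hold for all pairs with probability at least $1-\delta$. Finally, (10) and (5) imply (a). □

### 2.3. Proof of Theorem 2

We need a bound for one fixed source. It follows from Lemma 1 and the covariance identity of Kumar et al. (2013), in the deletion form also used by Zou et al. (2026) and Pintelas (2027).

**Lemma 6.** *For fixed $f$, fixed $\lambda\ge1/m$ and $B+\|f\|_\infty\le C<\infty$,*
$$\mathbb E\big(R_C(f,\lambda)-\hat R_C(f,\lambda)\big)^2\lesssim C^2R_\mu(f)/m .$$

*Proof.* Take $C=1$. Apply Lemma 1 to $n\in\{m,m+1\}$ independent examples, with $I=[n]$ and $\alpha=m\lambda$. Since $\sum_jM_{ij}^2\le1$, Lemma 2 gives $\sum_{i\ne j}|e_j^i-e_j|^2\lesssim\|v\|^2$. By exchangeability,
$$\mathbb E|e_j^i-e_j|^2\lesssim R_\mu(f)/m.\tag{11}$$
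The loss is $4$-Lipschitz in the residual. So (11) with $n=m+1$ shows that deleting one example changes the risk by $\mathcal O(R_\mu(f)/m)$ in mean square.

Let $g_i$ be the $i$th LOO loss minus the risk of the $i$th deleted fit. Define $g_i^j$ in the same way with example $j$ also deleted. Losses are at most $\min(4,e_i^2)$, so $\mathbb Eg_i^2\le16R_\mu(f)$. Both $g_i$ and $g_i^j$ have mean zero given all examples but the $i$th. Therefore, by (11) with $n=m$,
$$\mathbb Eg_ig_j=\mathbb E(g_i-g_i^j)(g_j-g_j^i)\lesssim R_\mu(f)/m\qquad(i\ne j).$$
Thus $\mathbb E(\frac1m\sum_ig_i)^2\lesssim R_\mu(f)/m$, and the triangle inequality finishes the proof. □

*Proof of Theorem 2.* For a large integer $k$, put $d=k^5$, $m=9k^7$ and $\lambda=1/m$. Let $u_1,\dots,u_d$ be orthonormal and let $y=1$. For each $j$, the input is the *long* point $u_j$ with probability $1/(9d)$, and the *short* point $u_j/4$ with probability $8/(9d)$.

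The problem separates over coordinates. Suppose coordinate $j$ has $n_1$ long and $n_2$ short training points. The expected counts are $k^2$ and $8k^2$. Including the source, the fitted slope is
$$t=\frac{n_1+n_2/4+\beta_j}{1+n_1+n_2/16}.$$
The prediction is $\min(t,2+\beta_j)$ at the long point and $t/4$ at the short point.

Call the coordinate *critical* if $|n_1-k^2|\le k$ and $n_2=8n_1$. The first condition has probability bounded away from zero. Given such an $n_1$, the count $n_2$ is binomial with mean $8k^2+o(1)$ and variance $(8+o(1))k^2$. By the de Moivre–Laplace local theorem, it equals $8n_1$ with probability at least $c_0/k$, for some $c_0>0$.

The number of critical coordinates therefore has mean at least $c_1k^4$, for some $c_1>0$. Replacing one example changes this number by at most $2$. By the Efron–Stein inequality its variance is at most $2m=o(k^8)$, so it exceeds $c_1k^4/2$ with probability tending to one.

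On a critical coordinate, compare $\beta_j=0$ with $\beta_j=-2/k^2$. Let $t^-$ be the slope after deleting one long point. For both values of $\beta_j$,
$$t=2-\frac{2-\beta_j}{1+3n_1/2}=2-\frac{4+o(1)}{3k^2},\qquad t^-=2-\frac{1-\beta_j}{3n_1/2}=2-\frac{2+o(1)}{3k^2}.$$
If $\beta_j=0$, neither slope is truncated. The long point then contributes
$$k^2(t-1)^2-n_1(t^--1)^2=k^2-n_1-\tfrac43+o(1)$$
to $m(R_C-\hat R_C)$. If $\beta_j=-2/k^2$, both slopes are truncated, and it contributes
$$(k^2-n_1)(1-2/k^2)^2=k^2-n_1+o(1).$$
The change of $\beta_j$ moves every full or deleted prediction at the short point by $\mathcal O(k^{-4})$. The contribution of that point therefore changes by $\mathcal O(k^{-2})$. All these estimates are uniform over critical coordinates. For large $k$, each such change of $\beta_j$ increases $m(R_C-\hat R_C)$ by at least $1$.

Starting from $\beta=0$, we can make this change on up to $k^4/4$ critical coordinates while keeping $\|\beta\|\le1$. At $\beta=0$, Lemma 6 shows that $m(R_C-\hat R_C)$ is of order at most $\sqrt m=o(k^4)$ in probability. Hence, with probability tending to one, some $\beta$ in the unit ball has $R_C-\hat R_C\ge c_2k^4/m\ge c\,m^{-3/7}$. □

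## 3. Conclusions

For a fixed source and a fixed $\lambda$, the *Correction* bounds the gap between risk and LOO error at the rate $m^{-1/2}\lambda^{-3/4}$. Under the same boundedness assumptions, Theorem 1 gives
$$R_C(f,\lambda)\le\hat R_{2C}(f,\lambda)+\tilde{\mathcal O}\left(C\,\mathfrak R_m(\mathcal F)+C\sqrt{\frac{\inf_{g\in\mathcal F}R_\mu(g)}m}+\frac{C^2}m\right)$$
simultaneously for all $f\in\mathcal F$ and $\lambda\ge1/m$. The RLS step costs only logarithmic factors, and the remaining complexity is that of choosing the source. By (10), a smooth truncation gives the same bound on both sides, with no change of level.

We have not optimized the logarithms, and we give no bound on the risk of the untruncated predictor. With hard truncation at equal levels and a Euclidean ball of sources, Theorems 2 and 1(b) place the worst-case gap between $m^{-3/7}$ and $\tilde{\mathcal O}(m^{-1/4})$. We do not know its exact order.

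## References

Abou-Moustafa, K. and Szepesvári, C. An exponential Efron–Stein inequality for $L_q$ stable learning rules. In *Algorithmic Learning Theory*, 2019.

Aghbalou, A. and Staerman, G. Hypothesis transfer learning with surrogate classification losses: Generalization bounds through algorithmic stability. arXiv:2305.19694, 2023.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chatterjee, S. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

Kumar, R., Lokshtanov, D., Vassilvitskii, S., and Vattani, A. Near-optimal bounds for cross-validation via loss stability. In *International Conference on Machine Learning*, 2013.

Kuzborskij, I. and Orabona, F. Stability and hypothesis transfer learning. In *International Conference on Machine Learning*, 2013.

Kuzborskij, I. and Orabona, F. Correction to "Stability and Hypothesis Transfer Learning". Erratum to the preceding paper.

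Kuzborskij, I. and Orabona, F. Fast rates by transferring from auxiliary hypotheses. *Machine Learning*, 106:171–195, 2017.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

Patil, P., Wei, Y., Rinaldo, A., and Tibshirani, R. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In *Artificial Intelligence and Statistics*, 2021.

Pintelas, E. The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595, 2027.

Stark, T. and Dörnemann, N. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

Tommasi, T., Orabona, F., and Caputo, B. Learning categories from few examples with multi model knowledge transfer. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 36:928–941, 2014.

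Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

Zou, H., Rahnama Rad, K., and Maleki, A. A stability theory of cross-validation: Bias and variance in high dimensions. arXiv:2612.22189, 2026.
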